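\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}

\newcommand{\xvec}{{\bf x}}
\newcommand{\lnon}{\overline}
\newcommand{\qed}{\hfill$\Box$\bigskip}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\op}{\mathsf{open}}
\newcommand{\ck}{\mathsf{check}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Time Needed to Control Boolean Networks\\ with Degree Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many control nodes a Boolean network (BN) needs depends on the time allowed for control. We study this dependence for $n$-node BNs in which all indegrees and outdegrees equal $k$. Let $c_t$ be the minimum number of control nodes that can drive the BN from any state to any state within $t$ steps, and let $c$ be the minimum without a deadline. The main result is that for every $\varepsilon\in(0,1)$ there are constants $k$ and $\delta>0$ such that, for all large $n$, some BN of degree $k$ has $c\le\varepsilon n$ but $c_t>(1-\varepsilon)n$ for all $t\le 2^{\delta n}$. The order of the exponent is optimal. For restricted rules, we bound the time after which $c_t\le c+\varepsilon n$. For XOR functions, $O(k/\varepsilon)$ steps always suffice. For AND functions without negation, $O(n^{1-\varepsilon/k})$ steps always suffice, and any power of $n$ below one can be necessary for suitable $k$ and $\varepsilon$. For AND functions with negation, and hence for nested canalyzing functions, $2^{\Omega(n)}$ steps can be necessary for some fixed $k$ and $\varepsilon$.

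{\bf Keywords:} Boolean networks, controllability, minimum control node set, control time.
\end{abstract}

\section{Introduction}
An intervention in a gene regulatory network has two basic costs: the number of genes that are manipulated, and the time for which this has to be done. Boolean networks (BNs) \cite{kauffman} give a simple setting in which both costs can be analyzed. A set of nodes controls a BN if signals applied to these nodes can steer every state to every other state \cite{akutsu,cheng}.

Sun, Ching and Akutsu \cite{sun} derived bounds on the size of such sets for $k$-$k$-BNs, in which all indegrees and outdegrees equal $k$. They treated XOR functions, simple AND functions, AND functions with negation, and nested canalyzing (NC) functions. One of their main ideas is that control nodes can be saved by allowing more time. Their general upper bounds use two steps and a large fraction of the nodes, whereas their best case constructions use fewer nodes and up to linearly many steps. For $k$-$k$-XOR-BNs with control time $t$, they gave the bounds $n/t$ and $n-t+1$ on the number of control nodes. Fok et al.\ \cite{fok1,fok2} then characterized the controllability of XOR-BNs, improved the best case constructions, and obtained bounds for majority functions. For linear systems with generic weights, the trade-off between inputs and time was studied in \cite{pequito,index}.

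However, these results do not say how long one must wait to obtain the saving. A minimum control node set may well be slow, since it has no node to spare. The relevant question is whether a moderate number of additional, well placed control nodes always makes a sparse network fast. If so, the minimum control node set would be a reliable measure of the difficulty of control.

In this paper, we show that the answer is negative in a strong sense. Let $c_t$ be the minimum number of control nodes for the deadline $t$, and let $c$ be the minimum without a deadline. Our main result (Theorem \ref{thm:main}) gives, for every $\varepsilon\in(0,1)$ and all large $n$, a $k$-$k$-BN with
\[
c\le\varepsilon n\qquad\mbox{and}\qquad c_t>(1-\varepsilon)n\quad\mbox{for all } t\le 2^{\delta n},
\]
where $k$ and $\delta>0$ depend only on $\varepsilon$. For example, one percent of the nodes can suffice to control a BN of bounded degree although every choice of 99 percent of the nodes needs exponential time. No control node set needs more than $2^n$ steps, so the order of the exponent is optimal.

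We also answer the question for the four types of BNs in \cite{sun}. They fall into three classes, in which the worst case waiting time is constant, polynomial and exponential in $n$, respectively (see Table \ref{table}).

\begin{table}[ht]
\centering
\caption{Summary of results. The constructions in Theorems \ref{thm:and}(ii) and \ref{thm:neg} are for infinitely many $n$, and that in Theorem \ref{thm:main} is for all large $n$.}
\label{table}
\medskip
\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
 & Functions & Bound & Scope\\ \hline
Theorem \ref{thm:xor} & XOR & $\max(c,n/t)\le c_t\le c+2(k+2)n/t$ & every BN\\ \hline
Theorem \ref{thm:and}(i) & simple AND & $c_t\le c+\varepsilon n$ for $t\ge 10n^{1-\varepsilon/k}$ & every BN\\ \hline
Theorem \ref{thm:and}(ii) & simple AND & $c_t>c+\varepsilon n$ for $t\le n^{\alpha}$ & some BN; $k,\varepsilon$ depend on $\alpha<1$\\ \hline
Theorem \ref{thm:neg} & AND with negation, NC & $c_t>c+\delta n$ for $t\le 2^{\delta n}$ & some BN; $k,\delta$ absolute\\ \hline
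Theorem \ref{thm:main} & arbitrary & $c\le\varepsilon n$, $c_t>(1-\varepsilon)n$ for $t\le 2^{\delta n}$ & some BN; $k,\delta$ depend on $\varepsilon$\\ \hline
\end{tabular}
\end{table}

For the exponential bounds, we view the control nodes as faulty nodes that try to speed up a counter. We build a sparse network of finite automata that plays the Towers of Hanoi, and in which every constant fraction of the automata enforces the rules for linearly many discs. Recent theorems on adversarial fault tolerance \cite{anshu,gay} concern circuits. Here the wiring and the rules are fixed, so the network has to keep its own clock. Moreover, the faulty fraction can be close to one, and all $2^n$ states must remain mutually reachable.

The construction adapts several known tools: pruning a faulty expander to a well connected core, as in almost-everywhere agreement \cite{dppu,upfal}, self-correction of linear functions \cite{blr}, local synchronization \cite{awerbuch}, and a biased form of the long code \cite{bgs}. The result for simple AND functions combines the criterion of Weiss, Margaliot and Even \cite{weiss} with the depth reduction theorems of Valiant \cite{valiant} and Schnitger \cite{schnitger}.

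\section{Problem Definition}
A BN on the node set $V=\{x_1,\ldots,x_n\}$ is a map $F=(f_1,\ldots,f_n):\{0,1\}^n\to\{0,1\}^n$. Its graph has the edge $(x_j,x_i)$ if $f_i$ actually depends on $x_j$, in which case $x_j$ is an input of $x_i$. Self-loops are allowed. In a $k$-$k$-BN, all indegrees and outdegrees equal $k\ge2$. We write $[1,R]$ for $\{1,\ldots,R\}$.

For a nonempty set $U\subseteq V$ of control nodes, the dynamics are, as in \cite{sun},
\begin{eqnarray*}
x_i(t+1)&=&f_i(\xvec(t)),\quad x_i\notin U,\\
x_i(t+1)&=&u_i(t)\oplus f_i(\xvec(t)),\quad x_i\in U,
\end{eqnarray*}
with freely chosen signals $u_i(t)\in\{0,1\}$. Thus a control node can be given any value at every time $t\ge1$. We call $U$ a \emph{$t$-step control node set} if every initial state can be driven to every target state in at most $t$ steps, and a \emph{control node set} if this holds for some $t$. Both properties pass to supersets.

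\bigskip\noindent
{\bf Problem: Control with a deadline}\\
Given a BN and an integer $t\ge1$, compare the minimum size $c_t$ of a $t$-step control node set with the minimum size $c$ of a control node set.
\bigskip

On a shortest controlled trajectory, the states at times $t\ge1$ have distinct restrictions to $V\setminus U$. Hence every control node set $U$ needs at most $2^{n-|U|}$ steps.

The next lemma is used to meet the degree constraints exactly.

\begin{lemma}\label{lem:complete}
Suppose that a directed graph on $n$ nodes has all indegrees and outdegrees at most $k$, and has fewer than $kn-3k^2$ edges. Then edges can be added, with self-loops but no parallel edges allowed, so that all these degrees equal $k$.
\end{lemma}
(Proof)
Add as many edges as possible subject to the degree bounds. Suppose that the result is not regular. Then some $u$ has outdegree less than $k$, and some $v$ has indegree less than $k$. Every node of outdegree less than $k$ already has an edge to $v$, so there are fewer than $k$ such nodes. Hence there are more than $kn-k^2$ edges, and more than $2k^2$ of them are new.

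At most $k^2$ edges start at an incoming node of $v$, and at most $k^2$ end at an outgoing node of $u$. Take a new edge $(u',v')$ of neither kind. Replacing it by $(u',v)$ and $(u,v')$ gives one more edge, a contradiction.
\qed

\section{Boolean networks consisting of XOR functions}
In a $k$-$k$-XOR-BN, each rule is the parity of its inputs, possibly negated. Thus $F(\xvec)=A\xvec+{\bf b}$ over $\FF_2$, where each column of $A$ has $k$ nonzero entries. We identify nodes with their indices, write $e_i$ for the unit vectors, and let
\[
L_t(U)={\rm span}\{A^je_i\mid i\in U,\ 0\le j<t\},\qquad L(U)=\bigcup_t L_t(U).
\]

\begin{lemma}\label{lem:linear}
Let $A$ be an $n\times n$ matrix over any field, with at most $k$ nonzero entries in each column. Let $g\ge1$ be an integer and $T=g+(k+1)(g-1)$. There is a set $S$ with $|S|\le n/g$ such that $L_T(U)=L(U)$ for every $U\supseteq S$.
\end{lemma}
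(Proof)
Let $S$ be a maximal set for which the vectors $A^je_i$ ($i\in S$, $0\le j<g$) are linearly independent. Then $|S|\le n/g$. By maximality, each $i$ has a monic polynomial $p_i$ of degree less than $g$ with $p_i(A)e_i\in L_g(S)$. For $i\in S$, we take $p_i=1$.

Let $U\supseteq S$, let $\phi$ be a linear functional vanishing on $L_T(U)$, and put $y_i(\tau)=\phi(A^\tau e_i)$. Then
\begin{equation}\label{eq:dual}
y_i(\tau+1)=\sum_jA_{ji}\,y_j(\tau).
\end{equation}
For $0\le\tau\le T-g$, we have $\phi(A^\tau p_i(A)e_i)=0$. Hence $y_i$ agrees at the times $0,\ldots,T-g$ with a sequence $z_i$ that satisfies, at all times, the linear recurrence with characteristic polynomial $p_i$.

Consider the sequence $z_i(\tau+1)-\sum_jA_{ji}z_j(\tau)$. It satisfies the recurrence given by a product of at most $k+1$ of the polynomials, whose order is at most $(k+1)(g-1)=T-g$. Its first $T-g$ terms vanish by (\ref{eq:dual}), so it vanishes identically. Therefore $z$ solves (\ref{eq:dual}) with the same initial values as $y$, and $z=y$.

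For $i\in U$, the sequence $y_i$ thus satisfies a recurrence of order less than $g$ and begins with $T\ge g$ zeros. So it is zero, and $\phi$ vanishes on $L(U)$.
\qed

\begin{theorem}\label{thm:xor}
For every $k$-$k$-XOR-BN and every $t\ge1$,
\[
\max\left(c,\frac nt\right)\le c_t\le c+\frac{2(k+2)n}{t}.
\]
\end{theorem}
(Proof)
The lower bound follows from the counting argument of \cite{sun}. At most $\sum_{\tau=0}^t2^{\tau|U|}<2^{t|U|+1}$ states can be reached within $t$ steps, so $n\le t|U|$.

The upper bound is trivial for $t<k+2$. Otherwise let $g=\lfloor t/(k+2)\rfloor\ge t/(2(k+2))$, and take $S$ and $T$ from Lemma \ref{lem:linear}. Let $U$ be the union of $S$ and a minimum control node set. The states reachable from $\xvec^0$ at a time $\tau\ge T$ form the coset $F^\tau(\xvec^0)+L(U)$.

Let $d$ be the dimension of $\FF_2^n/L(U)$. Since $U$ is a control node set, the affine map induced by $F$ on this quotient is a single cycle of length $2^d$. Represent it by a $(d+1)\times(d+1)$ matrix $M$. Then $(M+I)^{2^d}=0$, and so $(M+I)^{d+1}=0$. If $d\ge3$, this gives $M^{2^{d-1}}=I$, a contradiction. Hence the cycle has length at most 4, and every target is reached by time $T+3\le(k+2)g\le t$.
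\qed

\begin{remark}
For fixed $k$, Theorem \ref{thm:xor} gives $c_t=\Theta(c+n/t)$ for every $k$-$k$-XOR-BN. In particular, the lower bound $n/t$ of \cite{sun} has the correct order whenever it exceeds $c$.
\end{remark}

\section{Boolean networks consisting of simple AND/OR functions}
In a simple AND-BN, each rule is the conjunction of its inputs. The criterion in the following lemma is due to \cite{weiss}. We give a proof because we need the time bound.

\begin{lemma}\label{lem:and}
A set $U$ is a control node set of a simple AND-BN if and only if $V\setminus U$ induces an acyclic graph and every $v\notin U$ has an input $\pi(v)$ that is an input of no other node outside $U$. In this case $2d+2$ steps suffice, where $d$ is the largest number of nodes on a path in $V\setminus U$.
\end{lemma}
(Proof)
Zeros on a cycle outside $U$ persist forever, so the first condition is necessary. The state in which only $v$ is 0 must have a predecessor. In that predecessor some input of $v$ is 0, and this input feeds no other node outside $U$. So the second condition is necessary.

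Conversely, the two conditions partition $V$ into chains $v_0,\ldots,v_j$ with $v_0\in U$, $\pi(v_i)=v_{i-1}$ and $0\le j\le d$. For $i\ge1$, every input of $v_i$ other than $v_{i-1}$ is the last node of a chain. Let $T=2d+2$. In each chain, hold $v_0$ at 1 at the times $1,\ldots,T-j-1$, and give it the target value of $v_i$ at time $T-i$ for $0\le i\le j$.

All nodes are 1 at time $d+1$. By induction, $v_i(\tau)=v_0(\tau-i)$ for $d+1\le\tau\le T$, because this formula makes the last node of every chain equal to 1 before time $T$. Hence the target is reached at time $T$.
\qed

We use two known results on acyclic directed graphs.
\begin{itemize}
\item (Valiant \cite{valiant}) Suppose that there are $e$ edges and no path has more than $2^L$ nodes. For each integer $0\le s\le L$, one can delete at most $se/L$ edges so that no path has more than $2^{L-s}$ nodes.
\item (Schnitger \cite{schnitger}) For each $\alpha'\in(0,1)$ there are $\Delta$, $\eta>0$ and arbitrarily large acyclic graphs, with $N$ nodes and degrees at most $\Delta$, in which deleting at most $\eta N$ nodes always leaves a path with more than $N^{\alpha'}$ nodes. (The original statement deletes edges, which is equivalent for bounded degree.)
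\end{itemize}

\begin{theorem}\label{thm:and}
(i) For every simple $k$-$k$-AND-BN and every $\varepsilon\in(0,1)$, we have $c_t\le c+\varepsilon n$ for $t\ge10n^{1-\varepsilon/k}$.

(ii) For every $\alpha\in(0,1)$ there are $k$ and $\varepsilon>0$ such that, for infinitely many $n$, some simple $k$-$k$-AND-BN has $c_t>c+\varepsilon n$ for all $t\le n^\alpha$.
\end{theorem}
(Proof)
(i) Let $U$ be a minimum control node set. Apply Valiant's result to $V\setminus U$ with $L=\lceil\log_2n\rceil$ and $s=\lfloor\varepsilon L/k\rfloor$, and add one end of each deleted edge to $U$. This adds at most $\varepsilon n$ nodes and leaves $d\le2^{L-s}\le4n^{1-\varepsilon/k}$. Now use Lemma \ref{lem:and}.

(ii) Take Schnitger's graph for some $\alpha'>\alpha$, and let $k=\Delta+2$. Raise the indegree of each of its nodes to $k$ by giving it new input nodes of its own, each with a self-loop. Complete the graph by Lemma \ref{lem:complete}, which only adds edges into the new nodes.

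By Lemma \ref{lem:and}, the new nodes form a control node set and belong to every control node set. So any control node set of size at most $c+\eta N$ misses a path with more than $N^{\alpha'}$ nodes. It then needs more than $N^{\alpha'}$ steps to go from the all-zero state to the all-one state. Since $n\le(k+1)N$, the claim follows.
\qed

\section{Networks consisting of finite automata}\label{sec:lock}
This section constructs the counter that underlies both exponential bounds.

A \emph{lock} consists of an undirected graph $H$ whose vertices are called \emph{agents}, a finite set $Q$ of states with two distinguished states $\st$ and $\op$, a finite set $C$ of commands, and a partial map $\Phi_r$ for each agent $r$. The arguments of $\Phi_r$ are a command and the states, none of them $\op$, of $r$ and its neighbors. Its values lie in $Q\setminus\{\st\}$.

Let $X$ be a set of agents, which we think of as the reliable ones. An \emph{$X$-run} is a finite sequence of states $s_r(t)$, $r\in X$, with $s_r(0)=\st$, in which each $r\in X$ does one of the following at each step.
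\begin{itemize}
\item It \emph{stays}: $s_r(t+1)=s_r(t)$.
\item It \emph{resets}: $s_r(t+1)=\st$.
\item It \emph{advances}: $s_r(t+1)$ is the value of $\Phi_r$ for some command and some states that agree with $s_u(t)$ for all $u\in X$.
\end{itemize}
Different agents may receive different commands, and an agent outside $X$ may show different states to different neighbors. The run \emph{opens at time $T$} if $T$ is the first time at which some agent of $X$ is in the state $\op$.

\begin{proposition}\label{prop:lock}
For every $\beta\in(0,1)$ there are integers $q,\Delta\ge2$ and finite sets $Q,C$ with $|C|\le|Q|-2$ such that, for every $\ell\ge1$, there is a lock with $N=q^\ell$ agents, degrees at most $\Delta$, and the following properties.
\begin{itemize}
\item[(a)] There is a sequence of commands under which all agents advance simultaneously from $\st$ and become $\op$ together at the last command.
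\item[(b)] Every set $W$ of at least $\beta N$ agents contains a nonempty set $X$ such that no $X$-run opens at a time $T\le2^{\beta N/10}$.
\end{itemize}
\end{proposition}

Let $\gamma=\beta/10$, and take $q=2^\kappa>4^{1+1/\gamma}/\gamma^2$. The agents are the vectors $r=(r_1,\ldots,r_\ell)\in\FF_q^\ell$, ordered lexicographically with respect to a fixed order of $\FF_q$. An agent has too little memory to store its position within its own name, so it will obtain the digits $r_1,r_2,\ldots$ one at a time from its neighbors.

To this end, let $\sigma(r)=(r_2,\ldots,r_\ell,r_1)$. For directions $d_r\in\FF_q^\ell$, consider the lines
\[
p_r(\lambda)=\sigma(r)+\lambda d_r,\qquad\lambda\in\FF_q.
\]
We say that a set $B$ \emph{supports} $r$ if $p_r(\lambda)\in B$ for at least two values of $\lambda$.

\begin{lemma}\label{lem:lines}
The directions can be chosen so that, whenever $|A|,|B|\ge\gamma N$, the set $B$ supports some agent of $A$.
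\end{lemma}
(Proof)
Choose the $d_r$ independently and uniformly. Fix $A$ and $B$, and let $\pi_r$ be the probability that $B$ does not support $r$. If $r$ is also uniform, then the $q$ points $p_r(\lambda)$ are uniform and pairwise independent. The number of them in $B$ has mean $\mu\ge\gamma q\ge2$ and variance at most $\mu$. By Chebyshev's inequality, $\sum_r\pi_r\le4N/(\gamma q)$. The inequality of arithmetic and geometric means gives
\[
\prod_{r\in A}\pi_r\le\left(\frac4{\gamma^2q}\right)^{|A|}<4^{-N}.
\]
There are at most $4^N$ pairs $(A,B)$, so some choice works for all of them.
\qed

Fix such directions. An agent is \emph{heavy} if it equals $p_r(\lambda)$ for more than $q/\gamma$ pairs $(r,\lambda)$. There are fewer than $\gamma N$ heavy agents. Let $\Lambda_r$ consist of $0$ and all $\lambda$ for which $p_r(\lambda)$ is not heavy. Two agents are \emph{siblings} if they differ exactly in the last coordinate. In $H$, we join $r$ to its siblings and to each $p_r(\lambda)\ne r$ with $\lambda\in\Lambda_r$. All degrees are at most $\Delta=\lceil2q+q/\gamma\rceil$.

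\begin{lemma}\label{lem:core}
Every set $W$ with $|W|\ge10\gamma N$ contains a nonempty set $X$ without heavy agents such that
\begin{itemize}
\item[(i)] $X$ supports every $r\in X$;
\item[(ii)] every $r\in X$ has a sibling in $X$;
\item[(iii)] every $S\subseteq X$ with $|S|\le\gamma N$ has at least $|S|$ neighbors in $X\setminus S$.
\end{itemize}
\end{lemma}
(Proof)
Start with the set $X$ of agents of $W$ that are not heavy. As long as possible, delete an agent violating (i), an agent violating (ii), or a set violating (iii). Let $A_1,A_2,A_3$ collect the agents deleted for these three reasons. A deletion of the second kind empties a class of siblings, so $|A_2|\le N/q\le\gamma N$.

Suppose that $|A_1|$ or $|A_3|$ reaches $\gamma N$, and consider the first such moment. Then $|A_1|+|A_3|\le3\gamma N$, and so $|X|\ge5\gamma N$.

If $|A_1|\ge\gamma N$, we contradict Lemma \ref{lem:lines}, because $X$ supports no agent of $A_1$. If $|A_3|\ge\gamma N$, note that $A_3$ has at most $|A_3|\le2\gamma N$ neighbors in $X$. The other agents of $X$ form a set of size at least $3\gamma N$. It contains no heavy agent, so it supports no agent of $A_3$, which again contradicts Lemma \ref{lem:lines}. Hence the procedure stops with $X$ nonempty.
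\qed

We next describe the intended behavior. The commands are the pairs $(g,e)\in C=\FF_q\times\{0,1,2,\ck\}$. A word of commands is split into \emph{rounds} of length $\ell$. The digits $g$ of a round spell a \emph{pointer} $P\in\FF_q^\ell$, and the entry $e$ of its last command is its \emph{action}. Agent $r$ owns a disc, which is initially on peg 0. At the end of a round, the following rules apply.
\begin{itemize}
\item If $e\in\{0,1,2\}$ and $r<P$, the disc is required to be on peg $e$.
\item If $e\in\{0,1,2\}$ and $r=P$, the disc is moved by the transposition of the pegs that fixes $e$.
\item If $e=\ck$, the disc is required to be on peg 2.
\end{itemize}
Agent $r$ \emph{accepts} a word if its requirements are met in all complete rounds. It then accepts every prefix.

To implement this, let each state other than $\st$ and $\op$ have five fields: a \emph{tag} in $\{0,1\}\times C$, a \emph{digit} in $\FF_q$, a \emph{comparison} in $\{<,=,>\}$, a \emph{peg}, and a \emph{counter} in $\{0,\ldots,\kappa\}$. For an agent $u$ in the state $\st$, the fields are read as $(0,{\rm blank})$, $u_1$, $=$, $0$ and $0$. We write $h_u$ for the digit shown by $u$.

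For the command $a=(g,e)$, the value of $\Phi_r$ is computed as follows. It is undefined if a requirement fails.
\begin{description}
\item[STEP 1] Require that every neighbor has the same tag as $r$.
\item[STEP 2] Require that $\lambda\mapsto h_{p_r(\lambda)}$ agrees on $\Lambda_r$ with a polynomial of degree at most one over $\FF_q$.
\item[STEP 3] Require that the digits of the siblings are all equal to $h_r$ or all different from $h_r$. In the latter case, the step is \emph{closing}.
\item[STEP 4] If the comparison is $=$, replace it by the result of comparing $h_r$ with $g$.
\item[STEP 5] If the step is closing, apply the three disc rules, using the comparison as the relation between $r$ and $P$. Then set the comparison to $=$, and increase the counter if $e=\ck$.
\item[STEP 6] Replace the tag $(i,\cdot)$ by $(1-i,a)$, and the digit by $h_{\sigma(r)}$. If the counter has reached $\kappa+1$, the new state is $\op$.
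\end{description}
The sets $Q$ and $C$ do not depend on $\ell$, and $|C|\le|Q|-2$.

\bigskip\noindent
(Proof of Proposition \ref{prop:lock})
(a) Suppose that all agents have the same tag and each $u$ shows the digit $u_j$. Then STEPS 1--3 succeed, the step is closing exactly if $j=\ell$, and each $u$ next shows $u_{j+1}$, with indices taken cyclically. So simultaneous advances produce the intended behavior.

Take a solution of the Towers of Hanoi that moves all $N$ discs from peg 0 to peg 2. For each move, issue a round whose pointer is the moving disc and whose action is the peg not involved. All smaller discs are on that peg. Finish with $\kappa+1$ check rounds.

(b) Take $X$ from Lemma \ref{lem:core}, and consider an $X$-run that opens at time $T$. Let $w_r(t)$ be the word of commands that $r$ has used since it was last in $\st$. Its tag consists of the parity of $|w_r(t)|$ and the last command. We prove two claims by induction on $t$.
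\begin{itemize}
\item[(I)] For $t<T$, adjacent agents of $X$ with equal tags have equal words.
\item[(II)] For $t\le T$, each $r\in X$ accepts $w_r(t)$ and is in the state intended for this word. That is, it is $\op$ if the word ends with its $(\kappa+1)$th check round. Otherwise its digit is $r_j$ with $j\equiv|w_r(t)|+1\pmod\ell$, and its comparison, peg and counter are correct.
\end{itemize}

For (I), let $r,u\in X$ be adjacent. If one of them advances, then by STEP 1 both had the same word $w$. Afterwards each word is empty, or is $w$, or is $w$ followed by one command. Distinct words of these forms have distinct tags. If neither agent advances, then both words are unchanged or one is empty, and only the empty word has a blank tag.

For (II), suppose that $r$ advances from the word $w$, with current digit $r_j$. By STEP 1 and the induction hypothesis, every neighbor $u\in X$ has the word $w$ and shows $u_j$. Since $X$ supports $r$ and has no heavy agent, the polynomial in STEP 2 agrees with $\sigma(r)_j+\lambda(d_r)_j$ at two values of $\lambda$, and hence everywhere. Thus $h_{\sigma(r)}=r_{j+1}$, even if $\sigma(r)\notin X$. Since $r$ has a sibling in $X$, the step is closing exactly if $j=\ell$. So all fields are updated as intended, which proves (II).

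Now let $r\in X$ be $\op$ at time $T$, and put $w=w_r(T)$. Whenever an agent of $X$ advances from a word, its neighbors in $X$ hold that word. By induction on $i\le|w|$, every agent at distance $i$ from $r$ in the graph induced by $X$ has therefore held, at some time, the prefix of $w$ of length $|w|-i$.

Let $w_0$ be the prefix of $w$ that ends with the first check round. Then $|w|-|w_0|\ge\kappa\ell=\log_2N$. Let $B$ be the ball of radius $\log_2N$ around $r$ in the graph induced by $X$. By (II), every agent of $B$ accepts $w_0$. By Lemma \ref{lem:core}(iii), balls double in size until they exceed $\gamma N$, so $|B|>\gamma N$.

Follow the discs of $B$ along $w_0$. In each round at most one of them moves, and then all smaller discs of $B$ are on the third peg. So each move is legal in the Towers of Hanoi with $|B|$ discs. These discs start on peg 0 and are on peg 2 at the check round. This takes at least $2^{|B|}-1$ moves, since the tower of smaller discs must be transferred both before the first move of the largest disc and after its last move. Counting the check round, we get $T\ge|w_0|\ge2^{|B|}>2^{\gamma N}$.
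\qed

\section{Boolean networks consisting of AND/OR functions and negations}
In a $k$-$k$-AND-BN with negation, each rule is a conjunction of $k$ literals on distinct nodes. Such a rule is nested canalyzing, so the next theorem also applies to $k$-$k$-NC-BNs.

\begin{theorem}\label{thm:neg}
There are absolute constants $k$ and $\delta>0$ such that, for infinitely many $n$, some $k$-$k$-AND-BN with negation has $c_t>c+\delta n$ for all $t\le2^{\delta n}$.
\end{theorem}
(Proof)
Take the lock for $\beta=1/2$, with $N$ large. Encode its states by distinct strings of $h$ bits, so that the first bit is 0 exactly for $\op$. Encode its commands by distinct nonzero bit strings of a common length.

\emph{Gates.} Each agent $r$ owns \emph{command nodes} and \emph{state gates} $x_1,\ldots,x_h$. The \emph{arguments} of $r$ are its command nodes and the gates $x_1,\ldots,x_h$ of $r$ and its neighbors. For an assignment $\theta$ to the arguments, let $G_r(\theta)$ be the code of the value of $\Phi_r$ if $\theta$ encodes a point at which $\Phi_r$ is defined. Otherwise let it be the code of $\st$.

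Agent $r$ also owns two gates $a_v,b_v$ for each argument $v$, and a gate $y_\theta$ for each $\theta$. The basic rules are
\begin{eqnarray*}
a_v(t+1)\ =\ b_v(t+1)&=&\lnon{v(t)},\\
y_\theta(t+1)&=&\bigwedge_{\theta(v)=1}\lnon{a_v(t)}\ \land\bigwedge_{\theta(v)=0}b_v(t),\\
x_i(t+1)&=&\bigwedge_{G_r(\theta)_i=0}\lnon{y_\theta(t)}.
\end{eqnarray*}
Under these rules, if the arguments equal $\theta$ at time $t$, then the state gates show $G_r(\theta)$ at time $t+3$. One further gate $x_0$ of $r$ has the same basic rule as $x_1$.

\emph{Keys.} Let $k$ be a sufficiently large constant. Each gate gets a \emph{private key}, a new node whose negation is appended to the rule of the gate. Each agent also gets $k$ \emph{spare keys}, and negations of these are appended to the rules of its gates until each has $k$ literals. The rule of a private key is the conjunction of $\lnon{x_1}$ and $k-1$ \emph{fresh nodes} of its own, where $x_1$ belongs to the same agent. Spare keys use $\lnon{x_0}$ in place of $\lnon{x_1}$.

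We call the command nodes and the fresh nodes \emph{free}, and give each of them a self-loop. The gate $x_0$ has outdegree $k$, and all other outdegrees are bounded independently of $k$. So Lemma \ref{lem:complete} applies, and it only adds edges into free nodes. The rule of a free node is the conjunction of its inputs. This gives a $k$-$k$-AND-BN with negation with $n=O(N)$ nodes.

\emph{The value of $c$.} An uncontrolled free node that is 0 stays 0, so every control node set contains all free nodes. We show that they suffice.

Hold all free nodes at 0. After a constant number of steps, the BN is in a fixed state $\xvec^*$ in which all keys are 0 and all agents show $\st$. Now issue each command of Proposition \ref{prop:lock}(a) three times in a row. Then all gates $x_0,x_1$ are 0 at two consecutive times $\tau$ and $\tau+1$.

From time $\tau$ on, hold the command nodes at 0. At the times $\tau$ and $\tau+1$, set to 1 the fresh nodes of the private keys of all gates other than the $b_v$. These gates are then 0 at the times $\tau+2$ and $\tau+3$, and every $b_v$ is 1 at time $\tau+3$. Thus every literal in the basic rules is true at time $\tau+3$.

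Moreover, the fresh nodes can give the keys arbitrary values at the times $\tau+3$ and $\tau+4$. At time $\tau+3$, let the spare keys be 0, and let each private key be the negation of the target value of its gate. At time $\tau+4$, give the keys and the free nodes their own target values. The target is now reached. Hence $c$ is the number of free nodes.

\emph{The lower bound.} Let $U$ be a control node set with $|U|\le c+N/2$. At least $N/2$ agents own no gate or key in $U$. Let $X$ be the subset of these agents given by Proposition \ref{prop:lock}(b).

Consider a controlled trajectory from $\xvec^*$ to the all-zero state, and let $T$ be the first time at which $x_0$ or $x_1$ is 0 for some agent of $X$. The keys of the agents of $X$ are 0 up to time $T$, so their gates follow the basic rules. In particular, these agents show $\st$ at the times $0,1,2$. Their states at the times congruent to $T$ modulo 3 therefore form an $X$-run that opens at time $\lfloor T/3\rfloor$. So $T>2^{N/20}$. Since $n=O(N)$, the theorem follows.
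\qed

\begin{remark}
Exchanging 0 and 1 at every node shows that Theorems \ref{thm:and} and \ref{thm:neg} also hold with OR in place of AND.
\end{remark}

\section{Boolean networks consisting of arbitrary functions}
In the previous construction, one additional control node can corrupt a whole agent. We now encode the agents so that a small uncontrolled fraction of their nodes still enforces the rules. At the same time, we make $c$ small.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $k$ and $\delta>0$ such that, for all sufficiently large $n$, there is a $k$-$k$-BN with $n$ nodes and the following properties.
\begin{itemize}
\item[(i)] It has a control node set of size at most $\varepsilon n$.
\item[(ii)] No set of at most $(1-\varepsilon)n$ control nodes can drive it from the all-zero state to the all-one state within $2^{\delta n}$ steps.
\end{itemize}
In particular, $c\le\varepsilon n$ and $c_t>(1-\varepsilon)n$ for all $t\le2^{\delta n}$.
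\end{theorem}

A controller that holds most of the nodes can make some code words look alike, whatever encoding is used. The idea is to run the lock in many phases, each with its own encoding, and to show that this cannot be done in all phases.

Let $K=\lceil24/\varepsilon\rceil$ and $R=K^3$. Take $q,\Delta,Q,C$ from Proposition \ref{prop:lock} with $\beta=\varepsilon/3$. Put $Q'=Q\setminus\{\st,\op\}$, and let $\Omega$ be the set of all maps $\omega:[1,R]\times Q'\to[1,K]$.

A \emph{block} consists of $m=R|\Omega|$ \emph{data nodes}, indexed by the pairs $(i,\omega)\in[1,R]\times\Omega$. The nodes with first index $i$ form \emph{group} $i$. We identify a state of the block with its set of nodes of value 1. Let $M_j$ be the union of the first $j$ groups, and for $j\in[1,R]$ define
\begin{eqnarray*}
E_j(\st)&=&M_{j-1},\\
E_j(s)&=&M_{j-1}\cup\{(i,\omega)\mid\omega(j,s)=1\},\quad s\in Q',\\
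E_j(\op)&=&M_j.
\end{eqnarray*}
The sets $E_j(s)$ with $s\ne\op$ are the \emph{patterns of phase $j$}. A pattern determines $j$ and $s$. Note that $E_j(\op)=E_{j+1}(\st)$ for $j<R$, and that $E_R(\op)$ is the whole block.

Let $I$ be a subset of a block. Group $j$ is \emph{dense} if more than a fraction $3/K$ of it lies in $I$. Phase $j$ is \emph{secure} if group $j$ is dense and, for every $s\in Q'$, the only pattern of phase at most $j$ that contains $I\cap E_j(s)$ is $E_j(s)$ itself.

\begin{lemma}\label{lem:secure}
For every $I$, there are fewer than $K^2$ indices $j$ such that group $j$ is dense and phase $j$ is not secure.
\end{lemma}
(Proof)
Suppose that $J$ is a set of $K^2$ such indices, and let $j^*=\max J$. For each $j\in J$, choose $s_j\in Q'$ and a pattern $Z_j\ne E_j(s_j)$ of phase at most $j$ that contains $I\cap E_j(s_j)$. Put
\[
A_j=\{\omega\mid(j^*,\omega)\in E_j(s_j)\setminus Z_j\}.
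\]
If $(j^*,\omega)\in I$, then $\omega$ lies in no $A_j$.

Within group $j^*$, the pattern $E_j(s_j)$ is given by the condition $\omega(j,s_j)=1$. There $Z_j$ is either empty or given by the same condition on another coordinate of $\omega$. So, for uniform $\omega$ and distinct $j,j'\in J$,
\[
\frac{K-1}{K^2}\le\Pr(A_j)\le\frac1K,\qquad\Pr(A_j\cap A_{j'})\le\frac1{K^2}.
\]
The number of events $A_j$ that occur thus has mean at least $K-1$ and second moment at most $K+K^2$. By the Cauchy--Schwarz inequality,
\[
\Pr\Big(\bigcup_{j\in J}A_j\Big)\ge\frac{(K-1)^2}{K^2+K}>1-\frac3K.
\]
This contradicts the density of group $j^*$.
\qed

\noindent
(Proof of Theorem \ref{thm:main})
\emph{Construction.} Each agent $r$ of the lock owns a block and $b=\lceil\log_2(m+|C|+1)\rceil+1$ \emph{instruction nodes}. One of these, denoted by $g_r$, is set aside. The others select one of the following instructions for the block, with unused codes meaning the first.
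\begin{itemize}
\item \emph{Wait}: the block is unchanged.
\item \emph{Erase $v$}, for a data node $v$ of the block: $v$ becomes 0 and the rest is unchanged.
\item \emph{Advance with $a\in C$}: suppose that the blocks of $r$ and all its neighbors show patterns $E_j(s_u)$ of one phase $j$, and that $\Phi_r$ has a value $s$ at the command $a$ and the states $s_u$. Then the set $E_j(s)$ is \emph{written} to the block of $r$. Otherwise the block is unchanged.
\end{itemize}
This defines a nonconstant function $f_v$ for each data node $v$. Since $m>|C|$ and $m\ge K^3$, we have $b\le\log_2m+3\le\sqrt m\le\varepsilon m/24$.

For large $n$, choose $N=q^\ell$ with
\begin{equation}\label{eq:size}
\frac{\varepsilon n}{4q}<N(m+b)\le\frac{\varepsilon n}4.
\end{equation}
Take as many disjoint copies of the construction with $N$ agents as fit into $n$ nodes. Fewer than $\varepsilon n/4$ nodes are left over. Let $U_0$ consist of these nodes and all instruction nodes, so that $|U_0|\le\varepsilon n/2$.

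To meet the degree constraints, let $k=(\Delta+1)m+b+1$. Consider the graph in which each data node $v$ of an agent $r$ receives edges from $g_r$ and from the nodes on which $f_v$ depends. Its indegrees and outdegrees are less than $k$, so Lemma \ref{lem:complete} completes it for large $n$. If $y_1,\ldots,y_i$ are the new inputs of $v$, we give $v$ the rule
\[
f_v\land(g_r\lor y_1\lor\cdots\lor y_i).
\]
The two factors are nonconstant and depend on disjoint sets of nodes, so the rule depends on all $k$ inputs. Each node of $U_0$ gets the conjunction of its inputs. The result is a $k$-$k$-BN.

\emph{Proof of (i).} Control $U_0$, and hold every $g_r$ at 1. First erase all data nodes, so that each block shows $E_1(\st)$. Then issue the sequence of Proposition \ref{prop:lock}(a) $R$ times, after which all data nodes are 1. Erase those whose target value is 0. In a last step, execute the instruction Wait while giving the nodes of $U_0$ their target values.

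\emph{Proof of (ii).} Let $|U|\le(1-\varepsilon)n$. At least $\varepsilon n/2$ data nodes lie outside $U$, so in some copy at least a fraction $\varepsilon/2$ of the data nodes do. We work in this copy, and let $I_r$ be the set of uncontrolled nodes in the block of $r$.

Group $j$ is dense for $I_r$ for at least a fraction $\varepsilon/2-3/K$ of the pairs $(r,j)$. By Lemma \ref{lem:secure}, phase $j$ is secure for $I_r$ for at least a fraction
\[
\frac\varepsilon2-\frac3K-\frac{K^2}R=\frac\varepsilon2-\frac4K\ge\frac\varepsilon3=\beta
\]
of the pairs. Fix a phase $j$ that is secure for at least $\beta N$ agents. Let $X$ be the subset of these agents given by Proposition \ref{prop:lock}(b). We call the patterns of phase at most $j$ \emph{early}.

Consider a controlled trajectory from the all-zero state to the all-one state. Let $Y_r(t)$ be the set of nodes of $I_r$ that are 1 at time $t$. All these nodes respond to the same instruction and the same blocks, and the second factor of their rules can only change a 1 to a 0. Hence, whatever the control signals are,
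\begin{equation}\label{eq:step}
Y_r(t+1)\subseteq\left\{\begin{array}{ll}
Z,&\mbox{if the instruction at time $t$ writes $Z$ to the block of $r$},\\
Y_r(t),&\mbox{if it writes nothing}.
\end{array}\right.
\end{equation}
Let $T$ be least such that the instruction at time $T-1$ writes $M_j$ to the block of some agent of $X$, with $T=\infty$ if this never happens.

We claim that $Y_r(t)$ is contained in an early pattern for all $r\in X$ and $t<T$. This is true for $t=0$. An early pattern covers at most a fraction $1/K$ of group $j$, and this group is dense. So if the claim holds at time $t$, then some node of group $j$ is 0, and the block of $r$ shows no pattern of a later phase. Any set written to it at time $t$ is therefore an early pattern or $M_j$. The claim now follows from (\ref{eq:step}).

In particular, no block of $X$ is all ones before time $T$. So $T$ is finite, and the trajectory has length at least $T$.

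For $r\in X$ and $t<T$, define $s_r(t)=s$ if $s\in Q'$ and $I_r\cap E_j(s)\subseteq Y_r(t)$, and $s_r(t)=\st$ if there is no such $s$. By the claim and the security of phase $j$, there is at most one such $s$. Security also gives
\begin{equation}\label{eq:unique}
Y_r(t)\subseteq Z\mbox{ with $Z$ early}\quad\Longrightarrow\quad s_r(t)=\st\ \mbox{ or }\ Z=E_j(s_r(t)).
\end{equation}
If the whole block of $r$ shows a pattern $E_j(s)$ at time $t$, then $s_r(t)=s$. This holds by definition for $s\in Q'$, and by (\ref{eq:unique}) for $s=\st$. Thus the controller cannot make an agent of $X$ show a false state of phase $j$.

We check that the states $s_r(t)$ form an $X$-run. Let $t+1<T$. If nothing is written to the block of $r$ at time $t$, then $Y_r$ cannot grow, so $r$ stays or resets. If a set $Z$ is written, then by (\ref{eq:step}) and (\ref{eq:unique}) either $r$ resets, or $Z=E_j(s)$ with $s=s_r(t+1)\in Q'$. In the latter case, $r$ and its neighbors showed patterns of phase $j$, and $s$ is a value of $\Phi_r$ at the states shown. These agree with $s_u(t)$ for $u\in X$, so $r$ advances.

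For the same reason, writing $M_j$ at time $T-1$ is an advance to $\op$. Letting the other agents stay in this last step, we obtain an $X$-run that opens at time $T$. Proposition \ref{prop:lock}(b) gives $T>2^{\varepsilon N/30}$. By (\ref{eq:size}), statement (ii) holds with $\delta=\varepsilon^2/(120q(m+b))$.
\qed

\begin{remark}
A control node set $U$ needs at most $2^{n-|U|}$ steps. Hence the exponent in Theorem \ref{thm:main} has the optimal order, and $(1-\varepsilon)n$ cannot be replaced by $n-o(n)$ while keeping the time $2^{\Omega(n)}$.
\end{remark}

\section{Conclusion}
We have compared the number of control nodes needed with and without a deadline in BNs with degree constraints. The results can be read as follows.
\begin{itemize}
\item By Theorem \ref{thm:main}, a bound on the degrees does not make the minimum control node set a reliable measure of the difficulty of control. It can contain an arbitrarily small fraction of the nodes, while control in subexponential time needs a fraction arbitrarily close to one.
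\item By Theorem \ref{thm:xor}, it is a reliable measure for XOR functions. An additional $\varepsilon n$ nodes give a control time that does not depend on $n$.
\item By Theorems \ref{thm:and} and \ref{thm:neg}, allowing negation in AND functions changes the worst case waiting time from sublinear to exponential.
\end{itemize}

Some questions remain open. The degrees in Theorems \ref{thm:neg} and \ref{thm:main} are very large constants, and we do not know the smallest $k$ for which the conclusion of Theorem \ref{thm:neg} holds. We also do not know whether Theorem \ref{thm:main} holds for NC functions, or with a bounded number of control nodes in place of $\varepsilon n$.

\end{document}
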